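# A SHORT PROOF OF WAHBA'S THEOREM ON INTERPOLATING SPLINE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Wahba (1975) estimated a density $f$ on $[0,1]$ by differentiating a cubic spline that interpolates the sample distribution function at knots of spacing $h$ and has estimated end slopes. We give a short proof of her theorem on the mean square error of this estimate $\hat f_n$. Suppose $m=1,2$ or $3$, $1\le p\le\infty$, $\|f^{(m)}\|_p\le M$ and $f\le\Lambda$, and let $1/h$ be an integer not less than $m$. We show that for every $x\in[0,1]$

$$E(\hat f_n(x)-f(x))^2\le c^2M^2h^{2m-2/p}+\frac{9\Lambda}{nh},$$

with an explicit $c\le3$. Wahba's theorem follows in all her cases, with her choice of $h$ and her constant, once two misprints in the constants are corrected. A single maximum principle bounds both the bias and the variance.

*Key words and phrases.* Histospline, density estimate, maximum principle, convergence rates.

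## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$, with sample distribution function $F_n$. Fix $m\in\{1,2,3\}$, $1\le p\le\infty$ and $M>0$, and put

$$r=2m-2/p.$$

Let $W_p^{(m)}(M)$ be the class of densities with $f^{(m-1)}$ absolutely continuous on $[0,1]$ and $\|f^{(m)}\|_p\le M$. Let $\Lambda$ be an upper bound for all densities in the class. We shall see that $\Lambda=20+M$ will do.

Call $h$ *admissible* if $1/h$ is an integer not less than $m$. The points $jh\in[0,1]$ are the *knots*, and the closed intervals between consecutive knots are the *cells*. Let $\hat a$ be the derivative at $0$ of the polynomial of degree at most $m$ that interpolates $F_n$ at $0,h,\dots,mh$. Define $\hat b$ in the same way at $1$, using $1,1-h,\dots,1-mh$. Let $\hat F_n$ be the $C^2$ cubic spline that equals $F_n$ at the knots and has end slopes $\hat a$ and $\hat b$. The estimate is $\hat f_n=\hat F_n'$.

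This variant of the histospline of Boneva, Kendall and Stefanov [1] is due to Wahba [11]. Her main result (Theorem 2 of [11]) is that, for a specified $h$ and an explicit $D$,

$$\sup_{f\in W_p^{(m)}(M)}E(\hat f_n(x)-f(x))^2\le Dn^{-r/(r+1)}.\tag{1.1}$$

It covers $m=1$ with $p=2$ or $\infty$, and $m=2,3$ with $1\le p\le2$ or $p=\infty$.

Her proof is the only complete one we know. It bounds the bias by projections in a reproducing kernel Hilbert space when $p\le2$, and by Kershaw's error analysis [8] when $p=\infty$. It bounds the variance through the exponential decay of the inverse of a tridiagonal matrix [7]. The end slopes are treated with results from two further papers. Lii and Rosenblatt [9] studied the asymptotic bias and variance of such estimates for smooth $f$.

The closest precedent for our argument is the deterministic error analysis of Sharma and Meir [10], Hall [5], and Hall and Meyer [6]; see also de Boor [2], [3]. There the error at the knots is controlled by diagonal dominance, and the error between knots by local Hermite interpolation and Peano kernels. We borrow this plan. The identity we use at the end points is familiar from work on Whitney's inequality; see [4].

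The purpose of this note is to reduce the proof of (1.1) to one three-term identity for the error. The identity holds both at and between the knots, and the maximum principle it yields holds in any seminorm. Taking the seminorm to be the absolute mean bounds the bias, and taking it to be the standard deviation bounds the variance. One kernel supplies the constants for every $m$ and $p$. No matrix is inverted, no projection is used, and none of the works just cited is needed in the proof. We also obtain the rate in (1.1) for every $p$, except when $m=p=1$, where $r=0$.

## 2. A local expression for the estimate, and the plan of the proof

For an interval $I$, write $|I|$ for its length, $\bar g_I$ for the average of a function $g$ over $I$, and $Y_I$ for the fraction of the sample in $I$ divided by $|I|$. Then

$$EY_I=\bar f_I,\qquad \operatorname{Var}Y_I\le\frac{\Lambda}{n|I|}.\tag{2.1}$$

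We ignore the null event that an observation falls on a knot. The function $\hat f_n$ is $C^1$ and is quadratic on each cell. Its average over any interval $I$ bounded by knots is $Y_I$.

For $I=[a,b]$ and $x=a+t(b-a)\in I$, put $v=t(1-t)$ and

$$L_{I,x}g=g(x)-\alpha g(a)-\beta g(b)-6v\,\bar g_I,\qquad \alpha=1-t-3v,\quad\beta=t-3v.$$

Since $0\le v\le\frac14$ and $1-2v=t^2+(1-t)^2$,

$$|\alpha|+|\beta|=\max\{|1-6v|,\,|1-2t|\}\le1-2v.\tag{2.2}$$

We use two kinds of pairs $(I,x)$:

- a *cell pair*, in which $I$ is a cell and $x\in I$;
- a *knot pair*, in which $x$ is an interior knot and $I=[x-h,x+h]$, so that $t=\frac12$ and $v=\frac14$.

For both kinds, $L_{I,x}\hat f_n=0$. Indeed, substituting $1,u,u^2$ on $I=[0,1]$ shows that $L_{I,x}$ annihilates quadratics, and this settles cell pairs. For a knot pair $\alpha=\beta$, so $L_{I,x}$ also annihilates every function that is odd about $x$. On $I$, the function $\hat f_n(y)$ is a quadratic plus a multiple of the odd function $(y-x)|y-x|$. (For knot pairs the identity is Simpson's rule, and is the usual equation for the slopes of a cubic spline.)

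Hence, for both kinds of pairs, the error $e=\hat f_n-f$ satisfies

$$e(x)=\alpha e(a)+\beta e(b)+Z_{I,x},\qquad Z_{I,x}=6v(Y_I-EY_I)-L_{I,x}f.\tag{2.3}$$

**Lemma 1.** *Let $\sigma$ be a seminorm on the square integrable random variables. Suppose that $\sigma(e(0))\le\rho$, that $\sigma(e(1))\le\rho$, and that $\sigma(Z_{I,x})\le\rho/2$ for every knot pair. Then for every cell pair*

$$\sigma(e(x))\le(1-2v)\rho+\sigma(Z_{I,x}).$$

**Proof.** Each $e(x)$ takes finitely many values, so $\sigma(e(x))$ is finite. Let $R$ be its maximum over the knots. If the maximum is attained at $0$ or $1$, then $R\le\rho$. If it is attained at an interior knot, (2.2) and (2.3) give $R\le R/2+\rho/2$, so again $R\le\rho$. Now apply (2.2) and (2.3) to the cell pair. ∎

We also need the end values $\hat f_n(0)=\hat a$ and $\hat f_n(1)=\hat b$. Let $P$ be the polynomial that defines $\hat a$. Then $P(y)/y$ is a polynomial of degree less than $m$, equal to $\hat a$ at $y=0$ and to $Y_{[0,\nu h]}$ at $y=\nu h$ for $1\le\nu\le m$. Its $m$th difference vanishes, so

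$$\hat a=\sum_{\nu=1}^m(-1)^{\nu-1}\binom m\nu Y_{[0,\nu h]}.\tag{2.4}$$

By reflection, $\hat b$ is the same sum with the intervals $[1-\nu h,1]$.

It remains to apply Lemma 1 twice, with $\sigma(Z)=|EZ|$ and with $\sigma(Z)=(\operatorname{Var}Z)^{1/2}$.

## 3. Proof of the main theorem

Throughout this section $f\in W_p^{(m)}(M)$, $h$ is admissible, and $1/p+1/q=1$.

### 3.1. The bias

We need two calculus estimates, one for $L_{I,x}f$ and one for the end points.

**Lemma 2.** *There are functions $K_1,K_2,K_3$ on $[0,1]$, depending only on $t$, such that*

$$|L_{I,x}f|\le\|K_m\|_q\,M|I|^{r/2}.$$

*Their norms have the following upper bounds.*

| | $\lVert K_1\rVert_2$ | $\lVert K_1\rVert_\infty$ | $\lVert K_2\rVert_\infty$ | $\lVert K_3\rVert_\infty$ |
|---|---|---|---|---|
| any $t$ | $12^{-1/2}$ | $1+3v$ | $v$ | $v/2$ |
| $t=1/2$ | $1/4$ | $1/2$ | $1/16$ | $1/64$ |

**Lemma 3.** *Let $\delta\ne0$, let $x$ and $x+m\delta$ lie in $[0,1]$, and let $I_\nu$ be the interval between $x$ and $x+\nu\delta$. Then*

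$$\Big|f(x)-\sum_{\nu=1}^m(-1)^{\nu-1}\binom m\nu\bar f_{I_\nu}\Big|\le\kappa M|\delta|^{r/2},$$

*where $\kappa=1/(2-1/p)$, $\frac12$, $\frac14$ for $m=1,2,3$ respectively.*

Both lemmas are proved in the Appendix.

Lemma 3 also shows that the class is uniformly bounded. Given $x$, take $\delta=\frac16$ if $x\le\frac12$ and $\delta=-\frac16$ otherwise. Since $0\le\bar f_{I_\nu}\le6/\nu$, we get $f(x)\le18+2+M$.

**Proposition 1.** *For all $x\in[0,1]$ we have $|E\hat f_n(x)-f(x)|\le cMh^{r/2}$, where*

$$c=\begin{cases}3,&m=1,\ p<2,\\ 2^{-1/p}+12^{-1/2},&m=1,\ p\ge2,\\ 1/2,&m=2,\\ 1/4,&m=3.\end{cases}\tag{3.1}$$

**Proof.** Take $\sigma(Z)=|EZ|$, so that $\sigma(Z_{I,x})=|L_{I,x}f|$. By (2.4), Lemma 3 with $\delta=\pm h$ bounds $\sigma(e(0))$ and $\sigma(e(1))$. Lemma 2 bounds $\sigma(Z_{I,x})$, with $|I|=2h$ for knot pairs and $|I|=h$ for cell pairs.

We use $\|K_1\|_q\le\|K_1\|_2$ when $m=1$ and $p\ge2$. In the other cases we use $\|K_m\|_q\le\|K_m\|_\infty$ and $2^{r/2}\le2^m$. In units of $Mh^{r/2}$, the resulting bounds and our choice of $\rho$ are as follows.

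| case | end points | knot pairs | cell pairs | $\rho$ |
|---|---|---|---|---|
| $m=1,\ p<2$ | $1$ | $1$ | $1+3v$ | $2$ |
| $m=1,\ p\ge2$ | $2/3$ | $2^{-1/p}/2$ | $12^{-1/2}$ | $2^{-1/p}$ |
| $m=2$ | $1/2$ | $1/4$ | $v$ | $1/2$ |
| $m=3$ | $1/4$ | $1/8$ | $v/2$ | $1/4$ |

In each row the hypotheses of Lemma 1 hold, and $(1-2v)\rho$ plus the entry for cell pairs is at most $c$. ∎

### 3.2. The variance

**Proposition 2.** *For all $x\in[0,1]$ we have $\operatorname{Var}\hat f_n(x)\le9\Lambda/(nh)$.*

**Proof.** Let $\sigma$ be the standard deviation and put $s=(\Lambda/(nh))^{1/2}$. By (2.1), $\sigma(Z_{I,x})\le6vs$ for both kinds of pairs. For knot pairs this bound is $3s/2$.

By (2.4), $\hat a=(nh)^{-1}\sum_iw(X_i)$, where $w$ vanishes off the first $m$ cells. On those cells it takes the values

$$(1),\qquad(\tfrac32,-\tfrac12),\qquad(\tfrac{11}6,-\tfrac76,\tfrac13)$$

for $m=1,2,3$ respectively. In each case the sum of their squares is less than $9$, so

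$$\operatorname{Var}\hat a\le\frac{Ew(X_1)^2}{nh^2}\le9s^2.$$

The same holds for $\hat b$. Lemma 1 with $\rho=3s$ now gives $\sigma(e(x))\le3s(1-2v)+6vs=3s$. ∎

### 3.3. The final result

Adding the squared bias and the variance, we obtain the following.

**Theorem 1.** *Let $m\in\{1,2,3\}$, $1\le p\le\infty$ and $f\in W_p^{(m)}(M)$. For all $n\ge1$, all admissible $h$ and all $x\in[0,1]$,*

$$E(\hat f_n(x)-f(x))^2\le c^2M^2h^r+\frac{9\Lambda}{nh},\tag{3.2}$$

*with $c$ given by (3.1). If $r>0$ and $h$ is of exact order $n^{-1/(r+1)}$, the right side is $O(n^{-r/(r+1)})$.*

We now recover Wahba's constants. Her $h$ and $D$ are expressed through two quantities $A$ and $B$, given in (3.16) and (3.17) of [11]. They equal $2A'$ and $2500\Lambda$ respectively, plus positive terms depending on $x$ and $h$. The values of $A'$ are:

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $p=2$ if $m=1$; $1\le p\le2$ if $m=2,3$ | $1/3$ | $1/9$ | $1/144$ |
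| $p=\infty$ | $(9/8)^2$ | $(9/4)^2$ | $(3/16)^2$ |

For $m=1$, $p=\infty$, her (3.3) gives $(9/2)^2$. Using the smaller value covers both readings.

We read her formulas with two misprints corrected, in each case as her own derivation requires.

1. The factor $\Lambda$ in the leading term of her (3.15) is missing from her constant $B'$. We have restored it.
2. In her (3.19) the denominator of $D$ appears as $r^r$. Substituting her (2.25) in her (2.24) gives $r^{r/(r+1)}$.

The uncorrected statement cannot hold. For $m=3$, $p=\infty$ and small $h$, it would bound the mean square error near $x=\frac12$ by about $0.3/(nh)$. But for uniform $f$, the average of $\hat f_n$ over a cell already has variance $(1-h)/(nh)$.

**Theorem 2** (Wahba). *Let $(m,p)$ be one of the cases in the last table. Let $A\ge2A'$ and $B\ge180\Lambda$, and put*

$$h_*=\Big(\frac{B}{rM^2An}\Big)^{1/(r+1)},\qquad D=\frac{r+1}{r^{r/(r+1)}}\,(M^2AB^r)^{1/(r+1)}.$$

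*Then (1.1) holds for every $x\in[0,1]$ and every admissible $h$ with $h_*/2\le h\le h_*$.*

**Proof.** In every case

$$c^2\le\tfrac9{10}(r+1)\cdot2A'.\tag{3.3}$$

To check this, note that the right side is at least $\frac65$, $\frac35$, $\frac1{16}$ for $m=1,2,3$ in the first row of the table, because $r\ge1,2,4$ there. The corresponding values of $c^2$ are at most $1$, $\frac14$, $\frac1{16}$. In the second row $c^2\le2A'$ already.

By the definitions of $h_*$ and $D$,

$$T:=Dn^{-r/(r+1)}=(r+1)AM^2h_*^r=\Big(1+\frac1r\Big)\frac B{nh_*}.$$

By (3.3), the first term of (3.2) is at most $\frac9{10}T$. The second is at most $18\Lambda/(nh_*)\le B/(10nh_*)\le\frac1{10}T$. ∎

Wahba's statement is the case $h=h_*$ with her $A$ and $B$, which meet our conditions whatever $x$ and $h$ are. Theorem 2 shows in addition that her terms depending on $x$ may be dropped. It also allows for rounding: whenever $h_*\le1/m$, one may take $1/h=\lceil1/h_*\rceil$.

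For $p\le2$ our bias coefficient $c^2$ is larger than her interior coefficient $2A'$, so we do not reproduce her intermediate inequality (2.24) term by term. As the proof shows, the much smaller variance term more than makes up the difference at her choice of $h$.

## APPENDIX

**Proof of Lemma 2.** Write $I=[a,b]$ and $g(u)=f(a+u|I|)$. Then $\|g^{(m)}\|_p\le M|I|^{r/2}$ and $L_{I,x}f=Lg$, where $L=L_{[0,1],t}$. Put

$$G(u)=\big[\min(t,u)-tu\big]-3vu(1-u),$$

$$K_1=G',\qquad K_2=-G,\qquad K_3(u)=\int_0^uG.$$

Thus $K_1(u)=\mathbf 1_{\{u<t\}}-t-3v(1-2u)$. For any absolutely continuous $g$,

$$\int_0^1K_1g'=g(t)-g(0)-t\big(g(1)-g(0)\big)+3v\Big(g(0)+g(1)-2\int_0^1g\Big)=Lg.\tag{A.1}$$

Both terms of $G$ vanish at $0$ and $1$, and both have integral $v/2$. So $K_2$ and $K_3$ vanish at $0$ and $1$, and integration by parts gives $Lg=\int_0^1K_mg^{(m)}$. Hölder's inequality yields the first assertion.

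We turn to the norms. Taking $g=G$ in (A.1) gives

$$\|K_1\|_2^2=G(t)=v-3v^2,$$

which is at most $\frac1{12}$ and equals $\frac1{16}$ at $t=\frac12$. The bound $|K_1|\le1+3v$ is immediate. Both terms of $G$ lie in $[0,v]$, so $|K_2|\le v$. Every point of $[0,1]$ is within $\frac12$ of a zero of $K_3$, so $|K_3|\le v/2$.

If $t=\frac12$, then $G(u)=G(1-u)=u(3u-1)/4$ for $0\le u\le\frac12$. Hence $|K_1|\le\frac12$ and $|K_2|\le\frac1{16}$. By symmetry $K_3(\frac12)=0$, so every point is now within $\frac14$ of a zero of $K_3$. Therefore $|K_3|\le\frac1{64}$. ∎

**Proof of Lemma 3.** By reflection we may assume $\delta>0$. Since $\bar f_{I_\nu}=\int_0^1f(x+\nu\theta\delta)\,d\theta$, the quantity to be bounded is

$$\Big|\int_0^1\Delta_{\theta\delta}^mf(x)\,d\theta\Big|,$$

where $\Delta_\eta^m$ is the $m$th forward difference with step $\eta$.

Let $S$ be the sum of $m$ independent uniform variables on $[0,1]$. Its density is at most $\gamma$, where $\gamma=1,1,\frac34$ for $m=1,2,3$. Applying the fundamental theorem of calculus $m$ times gives $\Delta_\eta^mf(x)=\eta^mEf^{(m)}(x+\eta S)$. By Jensen's inequality (or directly, if $p=\infty$),

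$$|\Delta_\eta^mf(x)|\le\eta^m(\gamma/\eta)^{1/p}M.$$

Put $\eta=\theta\delta$ and integrate over $\theta$. This gives the bound

$$\frac{\gamma^{1/p}}{m+1-1/p}\,M\delta^{r/2}.$$

For $m=1,2$ the coefficient is plainly at most $\kappa$. For $m=3$, convexity gives $(\frac34)^{1/p}\le1-\frac1{4p}$, so the coefficient is at most $\frac14$. ∎
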